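# Testing of Clustering in General Metrics: The Number of Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

A metric space $X$ on $n$ points is $(k,b)$-*clusterable* if it splits into $k$ clusters of diameter (or radius) at most $b$. Alon, Dar, Parnas and Ron showed that $O(k^2\log k/\epsilon)$ distance evaluations distinguish such a space from one that is $\epsilon$-far from $(k,2b)$-clusterable. We determine how far this bound can be improved. For small $\epsilon$ and large $n$, the number of distances needed by a tester with two-sided error is
$$\min\{k/\epsilon^2,\ k^{3/2}/\epsilon\}$$
up to a factor polylogarithmic in $1/\epsilon$. With one-sided error it is $\Theta(k^2/\epsilon)$. The lower bounds hold for adaptive testers, and they persist when the factor 2 is replaced by any larger factor.

We also determine the price of a factor smaller than 2 for the diameter cost. For fixed $k$ and small fixed $\epsilon$, it is $\Theta(n)$ distances when $k=1$, $n^{3/2}$ up to a logarithmic factor when $k=2$, and $\Theta(n^2)$ when $k\ge3$.

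## 1 Introduction

Alon, Dar, Parnas and Ron [1] introduced the following approximate decision problem. Given a set $X$ of $n$ points, accept if $X$ is $(k,b)$-clusterable, and reject if more than $\epsilon n$ points must be deleted to make it $(k,(1+\beta)b)$-clusterable. Their first algorithm works in every metric space with $\beta=1$. It collects pairwise distant *representatives* from a random sample, and rejects when it has $k+1$ of them. For the diameter cost and $\beta<1$, they showed that $\Omega(\sqrt{n/\epsilon})$ points must be examined.

In a general metric space a point carries no information by itself. An algorithm learns about its input only by evaluating distances, and these evaluations govern its running time. The algorithm of [1] examines $\tilde O(k/\epsilon)$ points but evaluates $O(k^2\log k/\epsilon)$ distances. We ask how many distances are necessary.

**Our Results.** A *query* is the evaluation of one distance. Items 1 and 2 apply to both the diameter cost and the radius cost. Their lower bounds assume $\epsilon\le1/200$ and $n\ge10k\ln(2k)/\epsilon$.

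1. For every $\beta\ge0$, a tester must make $\Omega(\min\{k/\epsilon^2,k^{3/2}/\epsilon\})$ queries, even with two-sided error. For $\beta\ge1$ we give a tester that matches this bound up to a factor $O(\log^5(2/\epsilon))$.

2. For $\beta\ge1$, the query complexity with one-sided error is $\Theta(k^2/\epsilon)$. For $k$ above an absolute constant, $\Omega(k^2/\epsilon)$ queries are also needed to *find* representatives of an approximately good clustering.

3. Consider the diameter cost, $0\le\beta<1$, fixed $k$, and a sufficiently small fixed $\epsilon$. The query complexity is $\Theta(n)$ for $k=1$, lies between $\Omega(n^{3/2})$ and $O(n^{3/2}\log n)$ for $k=2$, and is $\Theta(n^2)$ for $k\ge3$.

Thus the algorithm of [1] is optimal up to a factor $\log k$ for the two tasks it performs, namely one-sided testing and finding representatives. If only a decision is wanted and two-sided error is allowed, the possible saving is a factor $\max\{\epsilon k,\sqrt k\}$, up to logarithms. In particular, for small constant $\epsilon$ the complexity falls from $\Theta(k^2)$ to $\Theta(k)$.

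**Techniques.** In the main lower bound, a small fraction $\mu$ of the points form $\Theta(k)$ light groups. Each group is split into two clusters according to its own biased coin. We show that an adaptive algorithm pays $\Omega(k/\mu)$ queries, on average, for each coin it sees. A change of $\delta$ in the bias changes the distance from clusterability by about $\mu\delta$, and $\Omega(1/\delta^2)$ coins must be seen to detect it. The construction works as long as $\delta$ exceeds the random fluctuation $1/\sqrt k$. This restriction is the source of the exponent $3/2$.

The matching tester estimates the number of representatives without finding them all. We show that if $X$ is far from clusterable, then at some time $t$ the greedy process has about $\epsilon t/\log(1/\epsilon)$ representatives in excess of $k$. The tester simulates an initial segment of the process explicitly and explores the rest by local recursion. A supermartingale measures how much the initial segment reduces the cost of the recursion.

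**Other Related Work.** Lower bounds on the number of *sampled points* for testing clusterability have been obtained from support size testing [2], whose sample complexity is $\Theta(k/(\epsilon\log k))$ [13]. For $\beta\ge1$ such bounds cannot exceed $O(k/\epsilon)$, since a sample of that size suffices. Lower bounds for *reconstructing* a partition from same-cluster queries appear, for example, in [11]. We know of no earlier improvement of the query bound in [1] for general metrics.

The representatives form a random greedy maximal independent set. Local recursion for this set is due to Nguyen and Onak [12] and Yoshida, Yamamoto and Ito [14]. The work closest to our tester is that of Mahabadi, Roghani, Tarnawski and Vakilian [10]. They implement the recursion on an $m$-vertex adjacency matrix with $O(m)$ expected queries per vertex. By combining it with an explicit first phase, they estimate the size of the set to within $1+\epsilon$ in time $\tilde O(m^{3/2}/\epsilon^2)$. For a sample of $m=\Theta(k/\epsilon)$ points this bound reads $\tilde O(k^{3/2}/\epsilon^{7/2})$. We borrow their two-phase design. Our supermartingale is a weighted form of the potential of Dalirrooyfard, Makarychev and Mitrović [6], and Lemma 1 is a version of the familiar residual-degree bound (cf. [3]).

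The lower bounds in Item 3 adapt the ideas of Goldreich and Ron [9] and of Bogdanov, Obata and Trevisan [5] to distance queries and vertex deletion. The algorithm for $k=2$ is the random-walk tester of Goldreich and Ron [8], whose emulation on an adjacency matrix is discussed in [4]. Our analysis uses the vectors of Fei and Rubinfeld [7]. These works measure distance by edge deletions, whereas we need a bound for vertex deletions in graphs of arbitrary degree.

**Organization.** Section 2 gives the definitions. Section 3 proves Items 1 and 2, and Section 4 proves Item 3.

## 2 Preliminaries

The input is an unknown metric dist on a known set $X$ of $n$ points. The set $X$ is $(k,b)$-*clusterable* if it can be partitioned into at most $k$ parts of cost at most $b>0$. The cost of a part is either its diameter or the radius of a smallest ball containing it. Centers of balls may be required to lie in $X$ or allowed to lie in a larger space; our proofs cover both conventions. The set is $\epsilon$-*far* from $(k,b')$-clusterable if no deletion of at most $\epsilon n$ points makes it $(k,b')$-clusterable.

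A *tester* is given $k,b,\beta,\epsilon$ and queries distances adaptively. With probability at least $2/3$, it must accept if $X$ is $(k,b)$-clusterable and reject if $X$ is $\epsilon$-far from $(k,(1+\beta)b)$-clusterable. It has *one-sided error* if it always accepts in the first case. Its complexity is the worst-case number of queries.

Two points are *near*, written $x\sim y$, if $\mathrm{dist}(x,y)\le b$ for the diameter cost, or $\mathrm{dist}(x,y)\le2b$ for the radius cost. This relation is reflexive and symmetric. As observed in [1], the triangle inequality gives two facts.

- **(Y)** If $X$ is $(k,b)$-clusterable, then among any $k+1$ points some two are near.
- **(N)** If $X$ is $\epsilon$-far from $(k,2b)$-clusterable, then for any set of at most $k$ points, more than $\epsilon n$ points are near none of them.

For a binomial variable $B$ with mean $\nu$ we use the Chernoff bounds
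$$\Pr[B\ge\nu+a]\le e^{-a^2/(2\nu+a)},\qquad \Pr[B\le\nu-a]\le e^{-a^2/(2\nu)}.$$
We also use Hoeffding's inequality and Pinsker's inequality.

## 3 Testing of Clustering for $\beta\ge1$

### 3.1 The Algorithm

Let $x_1,x_2,\dots$ be independent uniform points of $X$, drawn only when first needed. Let $\mathcal F_t$ denote the history $x_1,\dots,x_t$. Put $A_0=X$. If $x_i\in A_{i-1}$, we call $x_i$ a *representative* and obtain $A_i$ by removing from $A_{i-1}$ all points near $x_i$. Otherwise $A_i=A_{i-1}$. Define
$$R_t=\#\{i\le t: x_i\in A_{i-1}\},\qquad U_t=\frac{|A_t|}{n},\qquad d_t(y)=\frac{|\{z\in A_t:z\sim y\}|}{n}.$$
If $X$ is $(k,b)$-clusterable, then $R_t\le k$ for all $t$, by (Y).

Set $\lambda=\ln(200/\epsilon)$, and define
$$(t_0,\rho)=\begin{cases}(0,\ 1)&\text{if }\epsilon\ge1/\sqrt k,\\ \big(\lceil\sqrt k/\epsilon\rceil,\ (\lambda+2)k/t_0\big)&\text{otherwise.}\end{cases}$$
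A *level* is a power of two $t$ with $\max\{k,t_0\}<t\le400k/\epsilon$. There are at most $2\lambda$ levels. For a positive integer $t$ let
$$\Delta_t=\frac{\epsilon t}{10^5\lambda},\qquad m_t=\left\lceil\frac{16\lambda kt}{\Delta_t^2}\right\rceil .$$

Once the representatives among $x_1,\dots,x_{t_0}$ are known, the following procedure decides whether $y\in A_j$, for any $j\ge t_0$.

**Procedure** $\mathrm{Alive}(y,j)$

1. Compare $y$ with the representatives among $x_1,\dots,x_{t_0}$, in order. Return FALSE at the first one that is near $y$.
2. For $i=t_0+1,\dots,j$, query $\mathrm{dist}(y,x_i)$. If $y\sim x_i$, call $\mathrm{Alive}(x_i,i-1)$, and return FALSE if that call returns TRUE.
3. Return TRUE.

**Algorithm 1** (general metric, diameter or radius cost, $\beta\ge1$)

1. Find the representatives among $x_1,\dots,x_{t_0}$ by comparing each point with the representatives found before it. Reject as soon as there are $k+1$.
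2. For each level $t$, choose $m_t$ independent uniform indices $i\in\{1,\dots,t\}$. Decide for each whether $x_i$ is a representative, calling $\mathrm{Alive}(x_i,i-1)$ if $i>t_0$. Reject if the fraction of representatives exceeds $(k+\Delta_t/2)/t$.
3. Interrupt Step 2 and reject if it tries to make more than $20\rho\sum_t tm_t$ queries, where the sum is over the levels. Accept if no rejection has occurred.

**Theorem 1** *For all $k\ge1$, $0<\epsilon<1$ and $\beta\ge1$, Algorithm 1 is a tester under any metric and for either cost. It makes $O\big(\min\{k/\epsilon^2,k^{3/2}/\epsilon\}\cdot\log^5(2/\epsilon)\big)$ queries.*

The proof uses three lemmas. Write $\Lambda_t(y)=\sum_{s=0}^{t-1}d_s(y)$.

**Lemma 1** *For every $y\in X$ and every almost surely finite stopping time $T$, we have $\mathbb E\big[\mathbf 1\{y\in A_T\}\,e^{\Lambda_T(y)}\big]\le1$.*

**Proof:** Given $\mathcal F_t$ with $y\in A_t$, the point $y$ stays in $A_{t+1}$ with probability $1-d_t(y)\le e^{-d_t(y)}$. Hence $\mathbf 1\{y\in A_t\}e^{\Lambda_t(y)}$ is a nonnegative supermartingale that starts at 1. Apply optional stopping. ■

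**Lemma 2** *Suppose $X$ is $\epsilon$-far from $(k,2b)$-clusterable. With probability at least $0.95$, there is a power of two $t$ such that $k<t\le400k/\epsilon$ and $R_t\ge k+\Delta_t$.*

**Proof:** Let $T$ and $T'$ be the indices of the $k$-th and $(k+1)$-st representatives. By (N), $U_i>\epsilon$ whenever $R_i\le k$. Therefore $U_T>\epsilon$, $\mathbb E T\le k/\epsilon$ and $\mathbb E[T'-T]\le1/\epsilon$.

Call $y\in A_T$ *crowded* if $d_T(y)>\lambda/T$. Since $d_s(y)$ is non-increasing in $s$, a crowded point has $\Lambda_T(y)>\lambda$. By Lemma 1, the expected number of crowded points is at most $e^{-\lambda}n=\epsilon n/200$. By Markov's inequality, each of the following fails with probability at most $0.01$:

(a) $T\le100k/\epsilon$.

(b) $T'-T\le100/\epsilon$.

(c) At most $\epsilon n/2$ points are crowded.

Condition on a history $\mathcal F_T$ satisfying (a) and (c). Let $S$ be the set of points of $A_T$ that are not crowded, so that $|S|>\epsilon n/2$. Put $m=\lfloor T/(200\lambda)\rfloor$.

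*Case 1: $\epsilon m\ge200$.* Each point of $S$ is removed during the next $m$ steps with probability at most $m\lambda/T\le1/200$. With probability at least $0.99$, half of $S$ therefore survives, and then $U_i>\epsilon/4$ for $T\le i\le T+m$.

For $T<i\le T+m$, let $\xi_i=1$ if $x_i$ is a representative or $U_{i-1}\le\epsilon/4$, and let $\xi_i=0$ otherwise. The sum $\sum\xi_i$ stochastically dominates $\mathrm{Bin}(m,\epsilon/4)$. It is thus at least $\epsilon m/8$, except with probability $e^{-\epsilon m/32}<0.01$. When both events hold, $s=T+m\le2T$ satisfies
$$R_s-k\ge\frac{\epsilon m}{8}\ge\frac{\epsilon T}{3200\lambda}\ge\frac{\epsilon s}{6400\lambda}.$$

*Case 2: $\epsilon m<200$.* Then $T<200\lambda(m+1)\le40200\lambda/\epsilon$. By (b), $s=T'\le40300\lambda/\epsilon$, and so $R_s-k=1\ge\epsilon s/(40300\lambda)$.

In both cases $k<s\le200k/\epsilon$. Take $t$ to be the power of two in $[s,2s)$. The total failure probability is at most $0.05$. ■

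Let $c_j(y)$ be the number of queries made by $\mathrm{Alive}(y,j)$, including its recursive calls. It is determined by $y$ and $\mathcal F_j$. Below, $\mathrm{avg}$ denotes an average over independent uniform points of $X$, with the sequence $(x_i)$ held fixed. Put $C_j=\mathrm{avg}_y\,c_j(y)$.

**Lemma 3** *If $X$ is $(k,b)$-clusterable, then $\mathbb E\,C_j\le k+\rho j$ for every $j\ge t_0$.*

**Proof:** By the definition of the procedure,
$$c_{j+1}(y)=c_j(y)+\mathbf 1\{y\in A_j\}\big(1+\mathbf 1\{y\sim x_{j+1}\}\,c_j(x_{j+1})\big).\tag{1}$$
Define
$$W_j=\mathrm{avg}_{y,z}\,\mathbf 1\{z\in A_j,\ z\sim y\}\,c_j(y).$$
Averaging (1) over $y$ and $x_{j+1}$ gives
$$\mathbb E[C_{j+1}\mid\mathcal F_j]=C_j+U_j+W_j.\tag{2}$$

We claim that $U_j+W_j$ is a supermartingale. Since $A_{j+1}\subseteq A_j$,
$$W_{j+1}\le\mathrm{avg}_{y,z}\,\mathbf 1\{z\in A_{j+1},\ z\sim y\}\,c_j(y)+\mathrm{avg}_y\,d_j(y)\big(c_{j+1}(y)-c_j(y)\big).$$
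Let
$$V_j=\mathrm{avg}_{y,z}\,\mathbf 1\{z\in A_j,\ z\sim y\}\,d_j(z)\,c_j(y),\qquad D_j=\mathrm{avg}_y\,\mathbf 1\{y\in A_j\}\,d_j(y).$$
A point $z\in A_j$ is removed in the next step with probability $d_j(z)$. So the first term in the bound on $W_{j+1}$ has conditional expectation $W_j-V_j$. By (1), the second term has conditional expectation
$$D_j+\mathrm{avg}_{x,y}\,\mathbf 1\{y\in A_j,\ y\sim x\}\,d_j(y)\,c_j(x)=D_j+V_j.$$
Finally, $\mathbb E[U_{j+1}\mid\mathcal F_j]=U_j-D_j$. Adding these three expressions proves the claim.

We now show that $\mathbb E[U_{t_0}+W_{t_0}]\le\rho$. If $t_0=0$, then $U_0=1$ and $W_0=0$. Suppose $t_0>0$. Since $U_s$ is non-increasing,
$$t_0\,\mathbb E U_{t_0}\le\sum_{s<t_0}\mathbb E U_s=\mathbb E R_{t_0}\le k.$$
Step 1 of the procedure compares $y$ with a representative $x_i$ only if $y\in A_{i-1}$. Thus $c_{t_0}(y)\le\sum_{s<t_0}\mathbf 1\{y\in A_s\}$, and hence
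$$W_{t_0}\le\mathrm{avg}_z\,\mathbf 1\{z\in A_{t_0}\}\,\Lambda_{t_0}(z).$$
The inequality $\Lambda\le\lambda+e^{\Lambda-\lambda}$ and Lemma 1 now give
$$\mathbb E W_{t_0}\le\lambda\,\mathbb E U_{t_0}+e^{-\lambda}\le(\lambda+1)k/t_0,$$
where we used $e^{-\lambda}=\epsilon/200\le k/t_0$. Hence $\mathbb E[U_{t_0}+W_{t_0}]\le\rho$ in this case too.

By (2), $\mathbb E C_j$ therefore grows by at most $\rho$ in each step. It starts from $C_{t_0}\le k$. ■

**Proof of Theorem 1:** Every level satisfies $\Delta_t\le k$. Given the sequence $(x_i)$, the number of sampled representatives at level $t$ is $\mathrm{Bin}(m_t,R_t/t)$. By the Chernoff bounds, each of the following has probability at most $\exp(-m_t\Delta_t^2/(16kt))\le e^{-\lambda}$:

- level $t$ rejects although $R_t\le k$;
- level $t$ does not reject although $R_t\ge k+\Delta_t$.

Suppose $X$ is $\epsilon$-far from $(k,(1+\beta)b)$-clusterable, and hence from $(k,2b)$-clusterable. Consider the value $t$ given by Lemma 2. If $t\le t_0$, Step 1 rejects. Otherwise $t$ is a level. The interruption in Step 3 can only add rejections, so the algorithm rejects with probability at least $0.95-e^{-\lambda}>2/3$.

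Suppose $X$ is $(k,b)$-clusterable. Step 1 does not reject, and some level rejects with probability at most $2\lambda e^{-\lambda}<0.06$. Since $x_i$ is independent of $\mathcal F_{i-1}$, the call $\mathrm{Alive}(x_i,i-1)$ makes $\mathbb E C_{i-1}$ queries in expectation. At level $t$, Lemma 3 bounds this by $k+\rho t\le2\rho t$. By Markov's inequality, the interruption occurs with probability at most $0.1$.

Finally, $tm_t=O(\lambda^3k/\epsilon^2)$, so the total number of queries is $kt_0+O(\rho\lambda^4k/\epsilon^2)$. This is $O(\lambda^4k/\epsilon^2)$ if $\epsilon\ge1/\sqrt k$, and $O(\lambda^5k^{3/2}/\epsilon)$ otherwise. ■

### 3.2 A Lower Bound

**Theorem 2** *Let $k\ge1$, $\beta\ge0$, $0<\epsilon\le1/200$ and $n\ge10k\ln(2k)/\epsilon$. For either cost, every tester makes $\Omega(\min\{k/\epsilon^2,k^{3/2}/\epsilon\})$ queries. The implied constant is absolute.*

Our instances are partitions of $X$ into *classes*. Distinct points of one class are at distance $b$, and points of different classes are at distance $3(1+\beta)b$. This is an ultrametric. Each class has cost at most $b$, and every set of cost at most $(1+\beta)b$ lies inside one class. A query reveals only whether two points are in the same class.

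Suppose first that $k<4000$. It then suffices to prove a bound of $\Omega(1/\epsilon)$. Compare the partition with a single class to the one in which $\lfloor\epsilon n\rfloor+k+1\le2\epsilon n$ random points are made into singleton classes. The latter is $\epsilon$-far. A tester making $q$ queries touches a singleton with probability at most $4\epsilon q$, so $q\ge1/(12\epsilon)$.

From now on let $k\ge4000$, and put $h=2\lfloor k/5\rfloor$. Then $h\ge1600$ and $2.5h\le k\le2.6h$. Let $\mu\in[12\epsilon,1/2]$ be a parameter.

There are $h$ *heavy* labels, each of probability $(1-\mu)/h$, and $h$ *light* labels, each of probability $\mu/h$. Every point independently receives a label and a uniform bit, which we call its *side*. Each light label $j$ also has a bit $\sigma_j$. The points with a given label form one class, except that a light label with $\sigma_j=1$ forms two classes, one for each side.

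Call the instance *regular* if each of the $4h$ pairs (label, side) is held by at least $\mu n/(4h)$ points. By the Chernoff bound and the assumption on $n$,
$$\Pr[\text{not regular}]\le4h\,e^{-\mu n/(16h)}\le0.005.\tag{3}$$

We answer the queries by a more informative oracle. To *expose* a point is to reveal its label and side, together with $\sigma_j$ if its label $j$ is light. In that case we also say that $j$ is exposed. On a query $\{u,v\}$ with $u\ne v$, the oracle does the following.

1. It says whether $u$ and $v$ have the same label. If they do, it exposes both.
2. It exposes, one at a time, any of $u,v$ that is still unexposed and has now taken part in $h/2$ queries.

This information determines $\mathrm{dist}(u,v)$. Let $Z$ be the number of exposed light labels at the end.

**Lemma 4** *For every $\sigma$ and every algorithm that makes at most $q$ queries, $\mathbb E Z\le10\mu q/h$. Moreover, given the transcript at any moment, an unexposed point is light with probability at most $2\mu$.*

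**Proof:** Fix the coins of the algorithm and the sides of the points. Consider the transcript at some moment, and a point $u$ that is unexposed at that moment. The point $u$ has taken part in at most $h/2$ queries, and each of them reported different labels.

Condition on the transcript and on the labels of all other points. The label of $u$ then has its original distribution, conditioned on avoiding the labels of its query partners. The excluded labels have total probability at most $(h/2)(1/h)=1/2$. So each light label has conditional probability at most $2\mu/h$. This proves the second assertion.

Step 1 exposes a new light label only if an unexposed endpoint has the same light label as the other endpoint. This has probability at most $2\mu/h$ per query. Step 2 performs at most $2q/(h/2)=4q/h$ exposures in total, and each is light with conditional probability at most $2\mu$. Hence $\mathbb E Z\le2\mu q/h+8\mu q/h$. ■

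**Proof of Theorem 2:** Set
$$p=\frac kh-2\in[0.5,0.6],\qquad\delta=\max\Big\{10\epsilon,\frac2{\sqrt h}\Big\}\le\frac1{20},\qquad\mu=\frac{5\epsilon}{\delta}\in\Big[100\epsilon,\frac12\Big].$$
In the distribution $\mathcal D^-$, the bits $\sigma_j$ are independent and equal 1 with probability $p-\delta$. In $\mathcal D^+$ they are independent and equal 1 with probability $p+2\delta$. Let $S=\sum_j\sigma_j$. There are at most $2h+S$ classes, with equality if the instance is regular.

Under $\mathcal D^-$, Hoeffding's inequality gives $S\le ph$ except with probability $e^{-2\delta^2h}\le e^{-8}$. There are then at most $k$ classes, so $X$ is $(k,b)$-clusterable.

Under $\mathcal D^+$, similarly, $S\ge(p+\delta)h$ except with probability $e^{-8}$. If the instance is also regular, it has at least $k+\delta h$ classes. To make it $(k,(1+\beta)b)$-clusterable, one must delete at least $\delta h$ whole classes. They contain at least $\delta\mu n/4>\epsilon n$ points, so the instance is $\epsilon$-far.

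By (3), a tester therefore accepts with probability at least $0.66$ under $\mathcal D^-$ and at most $0.34$ under $\mathcal D^+$. By Pinsker's inequality, the Kullback–Leibler divergence between the two distributions of its output is at least $2(0.32)^2>0.2$.

We now bound this divergence from above. The labels, the sides and the coins of the tester have the same distribution in both cases. Once they are fixed, the interaction is a decision tree that reads $Z$ of the bits $\sigma_j$. The divergence between the two laws of a single bit is at most
$$\frac{(3\delta)^2}{(p+2\delta)(1-p-2\delta)}\le43\delta^2.$$
By the chain rule and Lemma 4, a tester making $q$ queries has divergence at most $43\delta^2\cdot10\mu q/h$. Therefore
$$q=\Omega\Big(\frac h{\mu\delta^2}\Big)=\Omega\Big(\frac k{\epsilon\delta}\Big)=\Omega\Big(\min\Big\{\frac k{\epsilon^2},\frac{k^{3/2}}\epsilon\Big\}\Big).\qquad■$$

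### 3.3 One-Sided Error

**Theorem 3** *Under the assumptions of Theorem 2, every tester with one-sided error makes $\Omega(k^2/\epsilon)$ queries. For $\beta\ge1$, $O(k^2/\epsilon)$ queries suffice with one-sided error.*

**Proof:** For the upper bound, run Step 1 of Algorithm 1 on $\lceil3(k+1)/\epsilon\rceil$ points. This is the algorithm of [1] with its samples pooled. It never rejects a clusterable input. On a far input, (N) shows that the $(k+1)$-st representative has expected index at most $(k+1)/\epsilon$. It is therefore found with probability at least $2/3$.

For the lower bound we may again assume $k\ge4000$. Take $\mu=12\epsilon$ and $\sigma_j=1$ for all $j$. A regular instance has $3h\ge k+0.4h$ classes, so at least $0.1\mu n>\epsilon n$ points must be deleted. Thus the tester rejects with probability at least $0.66$.

Suppose that a run ends with $Z\le h/2$. The exposed points then lie in at most $h+2Z\le k$ classes. Each unexposed point has at most $h/2<k$ query partners, and all its answers were "different classes". We can therefore place the unexposed points greedily, and obtain a partition into at most $k$ classes that agrees with every distance the tester saw. A tester with one-sided error must accept on such a run.

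It follows that $\Pr[Z>h/2]\ge0.66$. Lemma 4 gives $10\mu q/h\ge0.33h$, and so $q=\Omega(k^2/\epsilon)$. ■

**Finding an approximately good clustering.** On a clusterable input, the algorithm of [1] also returns at most $k$ representatives that cover all but $\epsilon n$ points. For this task the quadratic dependence on $k$ cannot be avoided.

**Theorem 4** *Assume the conditions of Theorem 2 and $k\ge4000$. Suppose that on every $(k,b)$-clusterable input, with probability at least $2/3$, an algorithm outputs at most $k$ points of $X$ such that all but $\epsilon n$ points are within distance $(1+\beta)b$ of one of them. Then the algorithm makes $\Omega(k^2/\epsilon)$ queries.*

**Proof:** Take $\mu=12\epsilon\le0.06$ and $\sigma_j=0$ for all $j$. The input is clusterable. If it is regular, each light label is held by at least $6\epsilon n/h$ points, so a correct output contains at least $5h/6$ distinct light labels.

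Expose the output points one at a time, and count them in $Z$. By (3) and Lemma 4,
$$0.66\cdot\frac{5h}6\le\mathbb E Z\le\frac{10\mu q}h+2\mu k\le\frac{10\mu q}h+0.32h.$$
Hence $q=\Omega(h^2/\mu)=\Omega(k^2/\epsilon)$. ■

## 4 Testing of Diameter Clustering for $\beta<1$

**Theorem 5** *There is an absolute constant $c>0$ with the following property. Fix $k\ge1$, $0\le\beta<1$ and $0<\epsilon\le c/k$. As $n\to\infty$, the query complexity of testing diameter clustering under general metrics is:*

- *$\Theta(n)$ for $k=1$;*
- *$\Omega(n^{3/2})$ and $O(n^{3/2}\log n)$ for $k=2$;*
- *$\Theta(n^2)$ for $k\ge3$.*

*The lower bounds allow two-sided error, and the upper bounds have one-sided error.*

Call a graph on $n$ vertices $\epsilon$-*far* if no deletion of at most $\epsilon n$ *vertices* makes it $k$-colorable. Our problem is equivalent to distinguishing $k$-colorable graphs from $\epsilon$-far graphs by adjacency queries. In one direction, join two points when their distance exceeds $b$. In the other, give edges length $2b$ and non-edges length $b$. This defines a metric, and since $\beta<1$, a set has diameter at most $(1+\beta)b$ exactly when it is independent. We work with a graph $G=(V,E)$ from now on.

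### 4.1 The case $k=1$

In an $\epsilon$-far graph, a maximal matching has more than $\epsilon n/2$ edges. So $O(n/\epsilon)$ random queries find an edge with probability at least $2/3$.

For the lower bound, compare the empty graph with a random matching of size $\lfloor n/2\rfloor$, as in the example of [1]. Each fixed pair is an edge with probability at most $1/(n-1)$. Hence $\Omega(n)$ queries are needed to obtain a positive answer with constant probability.

### 4.2 The case $k=2$

Consider the following walk on $V\times\{0,1\}$. From $(u,a)$, stay put with probability $1/2$. Otherwise choose $w\in V$ uniformly, and move to $(w,1-a)$ if $uw\in E$; if $uw\notin E$, stay put. A step costs at most one query. The transition matrix $P$ is symmetric, and its diagonal entries are at least $1/2$.

**Algorithm 2** (general metric, diameter cost, $k=2$, $\beta\ge0$)

1. Repeat $\lceil32/\epsilon\rceil$ times:

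   (a) Choose $v\in V$ uniformly. Run $\lceil320\sqrt n\rceil$ independent walks from $(v,0)$, each of length $L=\lceil200n\ln(2n)/\epsilon^3\rceil$.

   (b) Reject if, for some $u$, these walks together visit both $(u,0)$ and $(u,1)$.
2. Accept if no rejection has occurred.

**Lemma 5** *Algorithm 2 makes $O(n^{3/2}\log n/\epsilon^4)$ queries. It accepts every bipartite graph, and rejects every $\epsilon$-far graph with probability at least $2/3$.*

**Proof:** A rejection exhibits a closed walk of odd length, so bipartite graphs are accepted. Assume that $G$ is $\epsilon$-far.

We start with a standard entropy estimate. For a distribution $\pi$ on the states, let $\pi'=\pi P$ and $g=H(\pi')-H(\pi)$, where $H$ is the entropy in nats. Since $P$ is doubly stochastic and $x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$,
$$g=\sum_{s,s'}P(s,s')\,\pi(s)\ln\frac{\pi(s)}{\pi'(s')}\ge\sum_{s,s'}P(s,s')\Big(\sqrt{\pi(s)}-\sqrt{\pi'(s')}\Big)^2 .$$
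The diagonal terms alone show that $\sum_s(\sqrt{\pi(s)}-\sqrt{\pi'(s)})^2\le2g$. Using $(x+y)^2\le2x^2+2y^2$, we obtain
$$\mathcal E(\pi):=\sum_{s,s'}P(s,s')\Big(\sqrt{\pi(s)}-\sqrt{\pi(s')}\Big)^2\le6g.$$

Let $\pi^v_t$ be the distribution of the walk from $(v,0)$ after $t$ steps. Its entropy lies between $0$ and $\ln(2n)$. Summing the last inequality over $t<L$ and over $v$, we find a time $t<L$ such that
$$\sum_v\mathcal E(\pi_t^v)\le6n\ln(2n)/L.$$
Fix this $t$, and write $p_a(u,v)=\pi_t^v(u,a)$. This quantity is symmetric in $u$ and $v$. Following [7], define $f(u)\in\mathbb R^V$ by
$$f(u)_v=\sqrt{p_0(u,v)}-\sqrt{p_1(u,v)}.$$
Each edge $uw$ gives two pairs of adjacent states, $\{(u,0),(w,1)\}$ and $\{(u,1),(w,0)\}$, with transition probability $1/(2n)$ in each direction. Therefore
$$\sum_{uw\in E}\|f(u)+f(w)\|^2\le2n\sum_v\mathcal E(\pi_t^v)\le0.06\,\epsilon^3n.\tag{4}$$

Call $u$ *mixed* if $\sum_v\min\{p_0(u,v),p_1(u,v)\}\ge1/16$. If $u$ is not mixed, the Cauchy–Schwarz inequality gives
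$$\|f(u)\|^2=1-2\sum_v\sqrt{p_0(u,v)p_1(u,v)}\ge1/2.$$

We claim that more than $\epsilon n/4$ vertices are mixed. Suppose not. Let $z_u$ be the inner product of $f(u)$ with a common standard Gaussian vector, and make three deletions.

1. Delete the mixed vertices.
2. Delete every other vertex with $|z_u|<\epsilon/4$. As $z_u$ has variance at least $1/2$, this removes at most $\epsilon n/3$ vertices in expectation.
3. Delete one endpoint of each remaining edge $uw$ for which $z_u$ and $z_w$ have the same sign. Such an edge has $(z_u+z_w)^2\ge\epsilon^2/4$. By (4), there are at most $0.24\,\epsilon n$ of them in expectation.

The signs of the $z_u$ properly 2-color what remains. The expected number of deletions is less than $\epsilon n$, which contradicts the assumption on $G$. This proves the claim.

Finally, let the starting vertex $v$ be mixed, and put $w_u=\min_a p_a(u,v)$. Then $\sum_uw_u\ge1/16$. Suppose for a moment that the number of walks is Poisson with mean $m=32\sqrt n$. The numbers of walks at the various states at time $t$ are then independent. Both copies of $u$ are occupied with probability at least $(1-e^{-mw_u})^2$, independently for different $u$.

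If some $mw_u\ge1$, this probability exceeds $0.39$. Otherwise the probabilities sum to at least $\sum_u(mw_u/2)^2\ge m^2/(1024n)=1$. In both cases, some $u$ has both copies occupied with probability at least $0.39$. The Poisson variable exceeds $10m$ with probability at most $0.1$, so the actual walks cause rejection with probability at least $1/4$.

Each repetition thus rejects with probability at least $\epsilon/16$, and all of them fail with probability at most $e^{-2}<1/3$. ■

**Lemma 6** *For $k=2$ and $\epsilon\le1/10$, every tester makes $\Omega(n^{3/2})$ queries.*

**Proof:** Let $N=\lfloor n/2\rfloor$. Let $\Gamma$ be a random graph on $N$ vertices in which each pair is an edge independently with probability $20/N$. Give each edge $uv$ a bit $s_{uv}$.

The graph $G$ has two adjacent vertices $(v,0),(v,1)$ for each vertex $v$ of $\Gamma$, and an isolated vertex if $n$ is odd. For each edge $uv$ of $\Gamma$ and each $a\in\mathbb F_2$, join $(u,a)$ to $(v,a+s_{uv}+1)$. The proper 2-colorings of $G$ correspond to the solutions over $\mathbb F_2$ of the equations $y_u+y_v=s_{uv}$.

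In the first distribution, $s_{uv}=y_u+y_v$ for a uniform vector $y$, so $G$ is bipartite. In the second, the bits are independent and uniform.

Deleting $\epsilon n$ vertices of $G$ affects at most $N/4$ vertices of $\Gamma$, for large $N$. In the second distribution, a fixed assignment to at least $3N/4$ vertices violates no equation with probability at most $(1-10/N)^{N^2/4}\le e^{-2.5N}$. There are at most $3^N$ partial assignments, so $G$ is $\epsilon$-far with probability $1-o(1)$.

Let a query on a pair $\{u,v\}$ reveal whether it is an edge of $\Gamma$ and, if so, its bit. We may assume that no pair is queried twice. While the discovered edges form a forest, their bits are independent and uniform in both distributions. It is therefore enough to bound the probability of discovering a cycle.

With probability at least $0.99$, $q$ queries discover at most $M=2000q/N$ edges. Until more than $M$ edges are discovered, at most $2M^2$ queries join two endpoints of previously discovered edges. Each such query finds an edge with probability $20/N$. So a cycle is discovered with probability at most $0.01+40M^2/N$. This is less than $0.02$ when $q$ is a sufficiently small constant times $N^{3/2}$. ■

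### 4.3 The case $k\ge3$

Querying all pairs gives the upper bound. The next lemma completes the proof of Theorem 5.

**Lemma 7** *For fixed $k\ge3$ and $\epsilon\le1/(200(k+966))$, every tester makes $\Omega(n^2)$ queries.*

**Proof:** Let $N=\lfloor n/(k+966)\rfloor$, so that $\epsilon n\le N/100$. Take three groups of $N$ variables over $\mathbb F_2$, and $40N$ equations. The left side of each equation is the sum of three variables, one chosen uniformly and independently from each group. In the first distribution, the right sides are computed from a uniform assignment. In the second, they are independent uniform bits.

*The graph.* Start with a complete $k$-partite graph whose parts $P_1,\dots,P_k$ have size $N$. In a proper $k$-coloring each part has a single color, and we name the color of $P_i$ by $i$. Joining a vertex to all of $P_i$ forbids color $i$. In this way we can give any new vertex a list of allowed colors.

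Each variable gets two adjacent literal vertices with list $\{1,2\}$, where color 1 means "true". For a clause on literal vertices $\ell_1,\ell_2,\ell_3$, add a vertex $w$ with list $\{1,2,3\}$ and a path from $w$ to each $\ell_i$. Starting from $w$, the inner vertices of the three paths have the following lists:

- the path to $\ell_1$: $\{1,3\}$, then $\{2,3\}$;
- the path to $\ell_2$: $\{2,3\}$, then $\{2,3\}$;
- the path to $\ell_3$: a single vertex with list $\{2,3\}$.

If $w$ has color $i$, then path $i$ can be colored exactly when $\ell_i$ is true, and the other two paths can always be colored. So these six vertices enforce the clause. An equation is a conjunction of four clauses, and its *gadget* has 24 vertices.

Add isolated vertices to reach $n$ vertices in total. Only the edges between gadgets and literal vertices depend on the random choices. In the first distribution the graph is $k$-colorable.

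*The second distribution is far.* Suppose that the graph is $k$-colorable after deleting at most $N/100$ vertices. Every part $P_i$ keeps a vertex, so the lists remain in force. We obtain an assignment to all but at most $N/100$ variables that violates at most $N/100$ of the fully assigned equations.

For a fixed partial assignment of this kind, each equation is fully assigned and violated independently with probability at least $0.99^3/2>0.48$. By Hoeffding's inequality, fewer than $8N$ equations are violated with probability at most $e^{-6N}$. There are at most $3^{3N}$ partial assignments, so the graph is $\epsilon$-far with probability $1-o(1)$.

*Small sets of equations are independent.* Let $\gamma=(80e)^{-2}$. If $j$ left sides sum to zero, their variables can be matched into equal pairs within each group. For a fixed set of $j$ equations this has probability at most $(j/N)^{3j/2}$. Moreover,
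$$\sum_{2\le j\le\gamma N}\binom{40N}{j}\Big(\frac jN\Big)^{3j/2}\le\sum_{2\le j\le\gamma N}\Big(40e\sqrt{j/N}\Big)^j=o(1).$$
So with probability $1-o(1)$, any set of at most $\gamma N$ left sides is linearly independent.

*Few equations are exposed.* Regard a query between the gadget of an equation and a literal of a variable as a *probe*, which asks whether the variable occurs in the equation. All other queries have fixed answers. Expose an equation completely, including its right side, after its first positive probe or after its $\lceil N/2\rceil$-th probe. This determines the answers to all queries.

In the second distribution, a probe of an unexposed equation is positive with conditional probability at most $2/N$. So $q$ queries expose at most $4q/N$ equations in expectation. If $q\le\gamma N^2/400$, then at most $\gamma N$ equations are exposed with probability at least $0.99$.

Fix the coins of the tester, and fix left sides with the independence property above. In both distributions, the first $\lfloor\gamma N\rfloor$ right sides to be exposed are independent uniform bits. The two runs can therefore be coupled to agree unless more equations are exposed. The transcripts have statistical distance at most $0.01+o(1)$, so a tester needs more than $\gamma N^2/400$ queries. ■
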